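# Localizing $k$ Errors in Generic Dynamic Networks with $k+1$ Movable Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed sensor design that localizes sparse errors in a dynamic network may need a sensor at every node. Kahl, Weber and Kschischo proposed to move the sensors in response to the data. We give a strategy of this kind with a guarantee for every directed graph, assuming that any node can be measured without noise. Let $\sigma_k$ be the largest number of sink components left by deleting at most $k$ of the $N$ nodes. Then $k+1$ movable sensors localize $k$ persistent errors with at most $7(k+\sigma_k)\log_2(2N/k)$ placements, which are computed by maximum flows in polynomial time.

The guarantee holds for almost every linear model if the error signals are smooth and satisfy no linear differential relation with constant coefficients. For any fixed piecewise smooth error it also holds for almost every polynomial perturbation of a smooth nonlinear model, although the data must then be evaluated by exhaustive search. For linear models with nonzero edge weights, $(k+\sigma_k)/3$ placements are necessary on every graph, and a refined form of the upper bound is sharp up to a constant on regular forests. For repeatable experiments on linear models with known initial state and bounded in-degree, no genericity is needed: if every part of the error is detected, $O(k\log(2N/k))$ further sensors recover it.

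---

When a dynamic model fails to reproduce its data, the first task is to find the equations at fault. In a large network only a few state variables can be recorded at once, and the error may be far from all of them. An experimenter therefore measures, excludes some causes, and then chooses the next measurement. This paper asks how many measurements such a search needs.

Kahl, Weber and Kschischo [1] represent faults and model errors as unknown inputs at no more than $k$ of the $N$ nodes. They relate localizability to the gammoid of the network, the matroid defined by disjoint paths into the sensor set. For sensor sets that are too weak, they propose a loop that narrows down a set of suspect nodes and then relocates sensors. They demonstrate it on a linear network with 30 nodes and one error, without a guarantee of success or a bound on the cost.

The guarantees we know of for such networks concern fixed sensors. They include placement algorithms for known input nodes [2] and for single link failures [3], and connectivity conditions for identifying faulty nodes [4, 5]. Fixed designs can be very expensive. On a square grid with a million nodes, localizing every four-sparse error of a generic linear model requires a million fixed sensors, even if the error signals are independent. We will see that five movable sensors and 507 placements suffice.

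Adaptive measurement has a long history in diagnosis [6] and has been used to locate the source of an epidemic [7]. Sharp bounds are known for finding a single target with shortest path queries [8], and with reachability queries in acyclic graphs [9]. In a network with feedback, however, every sensor may see a mixture of all the errors. Adaptive compressed sensing [10] handles mixtures, but it allows arbitrary linear measurements, whereas a sensor reads one node.

Our main result is a search strategy for any number of errors on any directed graph. Its cost is governed by one graph parameter, the number of dead ends created by deleting $k$ nodes. Our second result shows that this parameter is also a lower bound. Together they determine, up to a logarithmic factor, the cost of localizing independent errors in a generic linear model on each individual graph. Our third result treats linear models with arbitrary weights and arbitrary error signals, with a bound in terms of the in-degree. All proofs are in the appendices.

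## Background

### Dynamic networks with errors

Let $g$ be a directed graph without loops on $\mathcal N=\{1,\dots,N\}$. Let $I(i)$ consist of $i$ and its in-neighbours. A vector field $f$ is *compatible* with $g$ if each $f_i$ depends only on the variables $x_j$ with $j\in I(i)$. We consider
$$\dot x(t)=f(x(t))+w(t),\tag{1}$$
where the compatible model $f$ is known and the error $w$ is unknown. Sensors at $Z\subseteq\mathcal N$ record $x_Z=(x_z)_{z\in Z}$ exactly. Throughout, $1\le k\le N$. We write $B+v$ for $B\cup\{v\}$, $B-v$ for $B\setminus\{v\}$, and $\partial$ for $d/dt$.

### Rank and closure

**Definition 1.** For $B,Z\subseteq\mathcal N$, the **rank** $r_Z(B)$ is the largest number of node-disjoint directed paths from $B$ to $Z$. Paths of length zero are allowed. The **closure** of $B$ is
$$\operatorname{cl}_Z(B)=\{v\in\mathcal N: r_Z(B+v)=r_Z(B)\}.$$

This is the rank function of the gammoid $(\mathcal N,g,Z)$ of [1]. By Menger's theorem, $r_Z(B)$ is also the smallest size of a node set that meets every path from $B$ to $Z$.

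For a linear model $f(x)=Ax$, put $M=s\,\mathrm{Id}-A$ and $T=M^{-1}$. These are matrices over the field $\mathbb R(s)$. The submatrix of $T$ with rows $Z$ and columns $B$ is $T[Z,B]$.

**Theorem 2** (van der Woude [11])**.** *For Lebesgue almost every compatible matrix $A$,*
$$\operatorname{rank}T[Z,B]=r_Z(B)\qquad\text{for all }Z,B\subseteq\mathcal N .$$

We call such a matrix **regular**. For regular $A$, a node $v$ lies in $\operatorname{cl}_Z(B)$ exactly when $T[Z,v]$ is in the column span of $T[Z,B]$. In particular, the closure can only shrink when $Z$ grows, and it has the same rank as $B$.

### Adaptive measurements

**Definition 3.** Fix compact time windows $J_1,J_2,\dots$ of positive length. In round $j$, a **strategy** chooses a set $Z_j$ as a deterministic function of the earlier data and records $x_{Z_j}$ on $J_j$. Its number of **placements** is $\sum_j|Z_j\setminus Z_{j-1}|$, where $Z_0=\emptyset$. An error is **persistent with support $S$** if $w_i=0$ for $i\notin S$ and no $w_i$ with $i\in S$ vanishes almost everywhere on a window.

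The windows may be successive parts of a single run, in which case the error signals need not repeat. They may also coincide, as in a repeatable experiment. We call a persistent error **independent** if it is smooth and if, on each window, a relation $\sum_{i\in S}a_i(\partial)w_i=0$ with real polynomials $a_i$ forces all $a_i$ to be zero.

## Results

### What one round reveals

A set $\tilde S$ *explains* the data of a round if they are produced by some solution of (1) on that window, with any initial state and a piecewise smooth error that vanishes outside $\tilde S$. Let $\mathcal P$ be the finite-dimensional space of compatible polynomial vector fields of degree at most $4N+1$.

**Theorem 4.** *Let $w$ be persistent with support $S$, where $|S|\le k$. In each of the following settings, the record of $x_Z$ on one window determines $\operatorname{cl}_Z(S)$, for every $Z$ and every unknown initial state.*

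1. *The model is linear and regular, and $w$ is independent. The closure is then computed with polynomially many arithmetic operations from $A$ and the Gram matrix of the output derivatives of order at most $2N$.*
2. *The error $w$ is piecewise smooth and $f=f^0+p$, where $f^0$ is smooth and compatible and $p\in\mathcal P$ lies outside a null set that depends only on $f^0$ and $w$. The closure is then the intersection of the sets $\operatorname{cl}_Z(\tilde S)$ over all $\tilde S$ with $|\tilde S|\le k$ that explain the data.*

The proof of the first part adapts the subspace method MUSIC [12]. The second uses polynomial perturbations as in [13] and a transversality argument in the tradition of [14, 15]. Theorem 4 reduces localization to a combinatorial search, in which we choose $Z$ and learn $\operatorname{cl}_Z(S)$.

### Dead ends and the search strategy

**Definition 5.** A **dead end** of $X\subseteq\mathcal N$ is a strongly connected component of $g-X$ that no edge of $g-X$ leaves. We denote by $\sigma_k$ the largest number of dead ends of a set $X$ with $|X|\le k$.

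A dead end of $X$ either has an edge into $X$ or is a dead end of $\emptyset$. Hence $\sigma_k\le\sigma_0+k\Delta$ if all in-degrees are at most $\Delta$. If $g$ has a Hamiltonian path, then $\sigma_k\le k+1$ regardless of the degrees. Indeed, $X$ cuts this path into at most $k+1$ segments, and each dead end contains the last node of a segment.

**Theorem 6.** *Let $g$ be any directed graph, let $q\ge2$ be an integer, and let $\ell$ be the least nonnegative integer with $N\le 3kq^\ell$. In both settings of Theorem 4, there is a strategy that finds $S$ with at most*
$$(3kq+k+\sigma_k)\,\ell+3k\tag{2}$$
*placements. It can be run either in at most $2\ell+1$ rounds or with at most $k+1$ sensors in every round. Given the observed closures, the placements are computed from the graph alone in polynomial time.*

For $q=2$, the bound (2) is at most $7(k+\sigma_k)\log_2(2N/k)$. On strongly connected graphs of bounded in-degree, this is $O(k\log(2N/k))$. The strategy does not need to know $\sigma_k$.

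To describe the strategy, define for a node set $F$ and a positive integer $\theta$
$$\varphi_\theta(F,Z)=\min_{B\subseteq F}\big(\theta\,r_Z(B)+|F\setminus B|\big).\tag{3}$$
This is the rank of $F$ in the $\theta$-fold union of the gammoid [16]. By Menger's theorem, it is the minimum cut value of a flow problem in which each node of $F$ supplies one unit, every node has capacity $\theta$, and the sensors are sinks. One maximum flow computation therefore gives its value and a minimizing set $B$.

The strategy maintains the set $Z$ of nodes measured so far and the candidate set $F=\operatorname{cl}_Z(S)$. Initially $Z=\emptyset$ and $F=\mathcal N$. For each $\theta=q^{\ell-1},\dots,q,1$ it performs one *phase*:

1. While some node $z$ satisfies $\varphi_\theta(F,Z+z)\ge\varphi_\theta(F,Z)+\theta$, add $z$ to $Z$. Then measure and obtain $F'=\operatorname{cl}_Z(S)$.
2. Let $G\subseteq F'$ be a minimizer for $\varphi_{2\theta}(F',Z)$. For every $z\in\mathcal N$, let $B_z\subseteq G$ be a minimizer for $\varphi_\theta(G,Z+z)$. Put
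$$X=\bigcap_{z\in\mathcal N}\operatorname{cl}_{Z+z}(B_z).$$
3. Let $Y$ consist of $X$ and one node from each dead end of $X$. Measure $Z\cup Y$ and obtain $F''=\operatorname{cl}_{Z\cup Y}(S)$. Replace $Z$ by $Z\cup Y$ and $F$ by $F''$.

After the last phase, all remaining candidates are measured.

Informally, step 1 places sensors that open a new route for many candidates. When no such sensor is left, the candidates share a bottleneck, which may lie far upstream of all current sensors. Step 2 finds this bottleneck without further data, and step 3 looks behind it. The central points of the proof are that $|X|\le k$ and that at most $3k\theta$ candidates survive the phase, whatever the measurements show.

### Lower bounds

The lower bounds hold even if the initial state is known and the experiment can be repeated exactly.

**Theorem 7.** *Let $f(x)=Ax$ be compatible, with $A_{ij}\ne0$ for every edge $j\to i$. Let $x(0)=0$ and let every window be $[0,1]$. Consider a strategy that returns the support of every independent error with $|S|\le k$ that vanishes near $t=0$.*

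1. *On every graph, it needs at least $(k+\sigma_k)/3$ placements in the worst case.*
2. *If $g$ consists of $k$ disjoint complete $\Delta$-ary trees of depth $h\ge1$, with $\Delta\ge2$ and all edges directed towards the roots, it needs at least $k(\Delta-1)h$ placements in the worst case.*
3. *If its sensor set is fixed in advance, that set contains every node of out-degree at most $k$.*

For a regular model as in Theorem 7, the optimal worst-case number $Q$ of placements therefore satisfies
$$\tfrac13\,(k+\sigma_k)\ \le\ Q\ \le\ 7\,(k+\sigma_k)\log_2(2N/k)\tag{4}$$
on every graph.

For the forests in part 2 we have $N\le2k\Delta^h$ and $\sigma_k\le k+k\Delta$. With $q=\Delta$, the bound (2) is then at most $13k(\Delta-1)h$, so it is sharp up to a constant. On a complete graph with $N>k$, any $k+1$ sensors give $\operatorname{cl}_Z(S)=S$. Thus the lower end of (4) is also attained up to a constant.

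### Linear models without genericity

Many models have special weights, and many error signals, such as steps and sinusoids, are not independent. The next theorem allows both. Let $w_B$ be the error $w$ with its components outside $B$ set to zero. An error is *invisible* at a sensor set if it leaves all outputs there unchanged.

**Theorem 8.** *Let all in-degrees be at most $\Delta$, where $\Delta\ge2$, and let $A$ be any compatible matrix. Suppose that $x(0)$ is known and every window is $[0,1]$. Let $w$ be any integrable error with support $S$, where $|S|\le k$, and let $Z^{\rm init}$ be any initial sensor set. There is a strategy that uses at most*
$$k(\Delta+1)\big(1+4\log_\Delta(2eN/k)\big)$$
*further placements and returns a set $C\subseteq S$ together with $w_C$, such that $w-w_C$ is invisible at $Z^{\rm init}$. In particular, it recovers $w$ if no part $w_B$ with $\emptyset\ne B\subseteq S$ is invisible at $Z^{\rm init}$.*

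This strategy enumerates all $k$-element sets, so it is not polynomial in time when $k$ grows. Its proof adapts the majority and certificate method for membership queries due to Moshkov and Hegedűs, see [17].

## Examples

### Example 1: A square grid

Take the $1000\times1000$ grid with edges in both directions, a generic linear model, and independent errors with $k=4$. All out-degrees are at most four, so a fixed design needs all $10^6$ nodes. The grid has a Hamiltonian path, so $\sigma_4\le5$. For $q=3$ we get $\ell=11$, and (2) gives at most $45\cdot11+12=507$ placements. These can be made in 23 rounds, or one at a time with five sensors.

### Example 2: A hub

Join a hub to $N-1$ leaves in both directions. Deleting the hub leaves $N-1$ dead ends, so even one error requires a number of placements proportional to $N$. Now add a directed cycle through the leaves. The hub keeps its in-degree, but the graph has a Hamiltonian path, and $O(k\log(2N/k))$ placements suffice. A large in-degree alone is therefore no obstacle.

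### Example 3: Finding the bottleneck

Let $m$ leaves point to the first node of a chain $c_1\to\dots\to c_n$. Take $k=1$, $Z=\{c_n\}$, $F=\mathcal N$ and $n<\theta<m/2$. No additional sensor raises $\varphi_\theta$ by $\theta$, so step 1 adds nothing, and $G=\mathcal N$. For a leaf $z$, the set $B_z$ omits only $z$. For $z=c_j$, it omits $c_{j+1},\dots,c_n$. These sets equal their closures, so $X=\{c_1\}$. The strategy skips the chain and turns to the leaves.

## Discussion

The loop of narrowing down candidates and relocating sensors proposed in [1] has an exact counterpart. The gammoid closure takes the place of the coherence clusters, and maximum flows select the sensors. For generic linear models with independent errors, (4) shows that the number of dead ends determines the cost up to a logarithmic factor.

The results count exact measurements and do not address noise. The linear test uses derivatives of high order, and we have no efficient implementation of the nonlinear test. The lower bounds are proved for linear models and deterministic strategies. We have also assumed that every node is accessible. Noisy data and a restricted set of measurable nodes are the natural next questions.

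## A. Analysis of the Search

Fix any regular matrix $A$, with $M$ and $T$ as above. It serves only to represent the ranks $r_Z$ in the proof. The strategy does not use it, and the true dynamics may be nonlinear.

**Lemma 9.** *If $G\subseteq F$, then for every $Z$ and $z$,*
$$\varphi_\theta(G,Z+z)-\varphi_\theta(G,Z)\le\varphi_\theta(F,Z+z)-\varphi_\theta(F,Z).$$

*Proof.* If row $z$ of $T$ is a combination of the rows $Z$ on some set of columns, the same holds on every subset. Hence $r_{Z+z}(B)-r_Z(B)\in\{0,1\}$ is nondecreasing in $B$. Together with submodularity of $r_Z$, this gives
$$r_Z(B\cup C)+r_{Z+z}(B\cap C)\le r_{Z+z}(B)+r_Z(C).$$
Let $B$ be a minimizer for $\varphi_\theta(F,Z+z)$ and $C$ a minimizer for $\varphi_\theta(G,Z)$. We have
$$|F\setminus(B\cup C)|+|G\setminus(B\cap C)|=|F\setminus B|+|G\setminus C|.$$
Using $B\cup C$ and $B\cap C$ in (3) yields
$$\varphi_\theta(F,Z)+\varphi_\theta(G,Z+z)\le\varphi_\theta(F,Z+z)+\varphi_\theta(G,Z).\qquad\square$$

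Now fix a phase. Let $Z$ be the sensor set at the end of step 1, and put $\rho=r_Z(G)$. Then $G\subseteq F'\subseteq F$ and $\rho\le r_Z(F')=r_Z(S)\le k$.

**Lemma 10.** *The sets in step 2 have the following properties.*

1. *$|F'\setminus G|\le2k\theta$.*
2. *If $B\subseteq G$ and $|G\setminus B|<2\theta$, then $r_Z(B)=\rho$.*
3. *For every node $z$, we have $|G\setminus B_z|<\theta$ and $r_{Z+z}(B_z)=\rho$.*

*Proof.* Comparing the minimizer $G$ with $F'$ gives $|F'\setminus G|\le2\theta\,r_Z(F')$, which proves part 1. Comparing it with $B\subseteq G$ gives
$$|G\setminus B|\ge2\theta\,(\rho-r_Z(B)),\tag{5}$$
which proves part 2.

The stopping rule of step 1 and Lemma 9 give $\varphi_\theta(G,Z+z)<\varphi_\theta(G,Z)+\theta\le\theta(\rho+1)$. Put $j=\rho-r_Z(B_z)\ge0$. By (5),
$$\theta(\rho+1)>\theta\,r_{Z+z}(B_z)+|G\setminus B_z|\ge\theta(\rho-j)+2\theta j .$$
Thus $j=0$ and $r_{Z+z}(B_z)\ge\rho$. The first inequality now gives part 3. $\square$

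Choose $R\subseteq Z$ such that the rows of $T[R,G]$ form a basis of the row space of $T[Z,G]$. By Lemma 10,
$$T[R,B]\text{ has full row rank }\rho\text{ whenever }B\subseteq G\text{ and }|G\setminus B|<2\theta.\tag{6}$$
For each node $z$ there is therefore a unique row vector $\lambda_z$ with
$$T[z,B_z]=\lambda_z\,T[R,B_z].\tag{7}$$
Let $\Lambda$ be the $N\times\rho$ matrix with rows $\lambda_z$. Its rows in $R$ form an identity matrix, so it has rank $\rho$. If $\rho=0$, then $\Lambda$ has no columns, and the arguments below hold with empty products of matrices read as zero.

The vectors $\lambda_z$ were defined separately, on different column sets $B_z$. The next lemma shows that together they describe the response of the network to errors at a single set of $\rho$ nodes.

**Lemma 11.** *The matrices $\Lambda$ and $T[\mathcal N,X]$ have the same column span. In particular, $|X|=\rho\le k$.*

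*Proof.* Let $v\in X$. For each $z$, the column $T[Z+z,v]$ is a combination of the columns of $T[Z+z,B_z]$. Hence (7) extends to $T[z,v]=\lambda_zT[R,v]$. This holds for all $z$, so $T[\mathcal N,v]=\Lambda\,T[R,v]$. This proves one inclusion.

For the other, note that $\Lambda=T\cdot M\Lambda$. It suffices to show that row $v$ of $M\Lambda$ vanishes whenever $v\notin X$.

Choose $z$ with $v\notin\operatorname{cl}_{Z+z}(B_z)$. In particular, $v\notin B_z$. By Menger's theorem, a set $W$ of $\rho$ nodes meets every path from $B_z$ to $Z+z$. Since $r_{Z+z}(B_z+v)>\rho$, some path from $v$ to $Z+z$ avoids $W$.

Let $u\in I(v)$. A path from $B_z$ to $u$ that avoids $W$ could be continued through $v$ to $Z+z$ without meeting $W$, which is impossible. So $W$ meets every path from $B_z$ to $Z+u$, and $r_{Z+u}(B_z)\le\rho$. By (6),
$$T[u,B_z]=\mu\,T[R,B_z]$$
for some row vector $\mu$. On $B_z\cap B_u$ the same equation holds with $\lambda_u$ in place of $\mu$. This intersection omits fewer than $2\theta$ nodes of $G$, so (6) gives $\mu=\lambda_u$.

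Finally, restrict row $v$ of $MT=\mathrm{Id}$ to the columns $B_z$. Since $v\notin B_z$,
$$0=\sum_{u\in I(v)}M_{vu}\,T[u,B_z]=\Big(\sum_{u\in I(v)}M_{vu}\lambda_u\Big)\,T[R,B_z].$$
By (6), the vector in parentheses is zero. It is row $v$ of $M\Lambda$.

The columns of $T$ are independent, so equality of the spans gives $|X|=\rho$. $\square$

**Proposition 12.** *A phase adds at most $|F|/\theta+k+\sigma_k$ sensors, and $|F''|\le3k\theta$.*

*Proof.* We have $0\le\varphi_\theta(F,\cdot)\le|F|$, so step 1 adds at most $|F|/\theta$ sensors. Lemma 11 gives $|Y|\le k+\sigma_k$.

Put $E=T-\Lambda\,T[R,\mathcal N]$. By (7) and Lemma 10, each row of $E$ has at most $\theta-1$ nonzero entries in the columns $G$.

We claim that $E[Y,c]\ne0$ for every $c\notin X$. Otherwise Lemma 11 would put $T[Y,c]$ in the column span of $T[Y,X]$, so that $r_Y(X+c)\le|X|$. But $c$ has a path in $g-X$ to some dead end, and hence to the node of $Y$ in that dead end. Together with the paths of length zero at $X\subseteq Y$, this gives $|X|+1$ disjoint paths, a contradiction.

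The rows of $E[Y,F''\cap G]$ are combinations of the rows of $T[Z\cup Y,F''\cap G]$. The latter matrix has rank at most $r_{Z\cup Y}(F'')=r_{Z\cup Y}(S)\le k$. So at most $k$ rows of $E[Y,F''\cap G]$ span all its rows, and every nonzero column has a nonzero entry in one of them. There are thus at most $k(\theta-1)$ nonzero columns. The zero columns belong to $X$, so there are at most $k$ of them.

It follows that $|F''\cap G|\le k\theta$. Since $F''\subseteq F'$, Lemma 10 gives $|F''|\le3k\theta$. $\square$

*Proof of Theorem 6.* Theorem 4 supplies the closures. By induction, the phase with parameter $\theta$ starts with $|F|\le3kq\theta$. It takes two rounds and at most $3kq+k+\sigma_k$ placements. After all phases, $|F|\le3k$. Once all of $F$ is measured, every subset of $F$ has rank equal to its size, so the closure of $S$ is $S$. This proves (2) and the bound on the number of rounds. Each phase needs polynomially many maximum flow computations and one decomposition into strongly connected components.

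To use at most $k+1$ sensors, add the new nodes one at a time. At any moment, let $Z$ be the set added so far and let $U=\operatorname{cl}_Z(S)$. Keep sensors only at a set $Z^\flat\subseteq Z$ whose rows form a basis of the row space of $T[Z,U]$. Then $|Z^\flat|=r_Z(S)\le k$.

To add $z$, measure $Z^\flat+z$. On the columns $U$, the rows $Z^\flat+z$ and the rows $Z+z$ span the same space. Therefore
$$\operatorname{cl}_{Z+z}(S)=U\cap\operatorname{cl}_{Z^\flat+z}(S).$$
The next basis can be chosen inside $Z^\flat+z$ by rank computations in the graph, and the other sensors are released. This reproduces all the required closures with one placement per added node. $\square$

## B. The Closure in Linear Systems

*Proof of Theorem 4, part 1.* Let $\chi=\det M$. The matrix $\chi T$ is polynomial, and on the window $J$ we have
$$\chi(\partial)\,x_Z=(\chi T[Z,S])(\partial)\,w_S .\tag{8}$$
Let $\mathcal A$ be the real vector space of polynomial row vectors $a$ of degree at most $2N$ with $a(\partial)x_Z=0$ on $J$. We show that $\mathcal A$ spans the left kernel of $T[Z,S]$ over $\mathbb R(s)$.

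If $a\in\mathcal A$, then (8) gives $(a\chi T[Z,S])(\partial)w_S=0$. Independence implies $a\,T[Z,S]=0$.

Conversely, by Cramer's rule the left kernel is spanned by vectors whose nonzero entries are, up to sign, minors of $T$. The empty minor counts as $1$. By Jacobi's identity, $\chi$ times a minor of $T$ is a minor of $M$ up to sign. So the kernel is spanned by polynomial vectors $b$ of degree at most $N$. For each of them, (8) shows that $\chi b\in\mathcal A$.

Consequently, $v\in\operatorname{cl}_Z(S)$ exactly when $a\,T[Z,v]=0$ for all $a$ in a basis of $\mathcal A$. In terms of coefficients, $\mathcal A$ is the null space of the Gram matrix with entries
$$\int_J\partial^\alpha x_z\;\partial^\beta x_{z'}\,dt,\qquad z,z'\in Z,\quad 0\le\alpha,\beta\le2N.$$
Computing this null space and testing the identities $a\,\chi T[Z,v]=0$ takes polynomially many arithmetic operations. $\square$

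## C. The Closure in Nonlinear Systems

Fix $f^0$ and $w$, and write $f=f^0+p$.

**Lemma 13.** *For almost every $p\in\mathcal P$ the following holds. Let $D,\Omega\subseteq\mathcal N$ satisfy $|\Omega|>|D|$ and $I(v)\cap D\ne\emptyset$ for all $v\in\Omega$. On no open interval where $w$ is smooth are there smooth curves $x,\tilde x$ with*
$$\partial x_i=f_i(x)+w_i\quad(i\in\mathcal N),\qquad \partial\tilde x_v=f_v(\tilde x)\quad(v\in\Omega),\tag{9}$$
*such that $\tilde x_j-x_j$ vanishes identically for $j\notin D$ and nowhere for $j\in D$.*

*Proof.* We use the following dimension count. Let $U\subseteq\mathbb R^b$ be open and $b<a$. Let $\Psi:U\times\mathcal P\to\mathbb R^a$ be smooth, with $\Psi(\xi,\cdot)$ affine and surjective for every $\xi$. Then $\Psi^{-1}(0)$ is a manifold of dimension less than $\dim\mathcal P$, so its projection to $\mathcal P$ is a null set.

System (9) has $n=N+|D|\le2N$ unknown functions and more than $n$ equations. Given a solution, shrink the interval until each unknown either is constant or has a nowhere vanishing derivative. Choose a rational time $t_0$ in it. There are only countably many choices of $D$, $\Omega$, $t_0$ and the set of constant unknowns, so we may fix them.

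An equation at node $i$ has one argument for each $j\in I(i)$. Call it *resting* if all these arguments are constant, and *moving* otherwise. Each polynomial $p_i$ occurs in at most two equations, and if it occurs twice, it is evaluated at different points. Since there are more equations than unknowns, one of two cases occurs.

*The resting equations outnumber the constant unknowns.* Their left sides vanish, because $i\in I(i)$. At $t_0$ they are thus equations in the constants and $p$. Let $U$ be the open set of constants for which the evaluation points of each $p_i$ in these equations are distinct. The values of a polynomial at two distinct points can be prescribed independently, so the dimension count applies.

*The moving equations outnumber the $n_1$ nonconstant unknowns.* Put $\nu=2N+1$. Let $\Psi$ consist of the derivatives of orders $0,\dots,\nu-1$ of the moving equations at $t_0$. Its variables $\xi$ are the constants and the derivatives of orders $0,\dots,\nu$ of the other unknowns. Then
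$$b=n+n_1\nu<(n_1+1)\nu\le a .$$
Let $U$ be the open set on which the nonconstant unknowns have nonzero first derivative and $\tilde x_j(t_0)\ne x_j(t_0)$ for $j\in D$.

It remains to check surjectivity in $p$. Let $\gamma$ be the argument curve of a moving equation at node $i$, and choose $j$ with $\dot\gamma_j(t_0)\ne0$. If there is a second equation at $i$, with argument curve $\eta$, choose $l$ with $\eta_l(t_0)\ne\gamma_l(t_0)$. Consider the polynomials
$$(u_j-\gamma_j(t_0))^\alpha\,(u_l-\eta_l(t_0))^\nu,\qquad0\le\alpha<\nu,$$
omitting the second factor if there is no second equation. They have degree at most $4N+1$. At $t_0$ they vanish to order exactly $\alpha$ along $\gamma$ and to order at least $\nu$ along $\eta$. Adding combinations of them to $p_i$ changes the $\nu$ components of $\Psi$ belonging to this equation arbitrarily and leaves all other components fixed. The dimension count applies again. $\square$

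*Proof of Theorem 4, part 2.* Let $p$ be as in Lemma 13. The set $S$ explains the data, so it suffices to show that $S\subseteq\operatorname{cl}_Z(\tilde S)$ for every explanation $\tilde S$. Let $\tilde x$ and $\tilde w$ be its trajectory and error, and fix $i\in S$.

Choose an open subinterval of the window on which both errors are smooth, $w_i$ has no zero, and each $\tilde x_j-x_j$ vanishes either identically or nowhere. Let $D$ be the set of nodes of the second kind. Then $D\cap Z=\emptyset$. Let $D^+$ be the set of nodes outside $D$ that have an in-neighbour in $D$. If $i\notin D\cup D^+$, then $\tilde w_i=w_i$ on the subinterval, so $i\in\tilde S$. It remains to prove that $D\cup D^+\subseteq\operatorname{cl}_Z(\tilde S)$.

For $\Omega\subseteq(D\cup D^+)\setminus\tilde S$, put $D_\Omega=D\cap\bigcup_{v\in\Omega}I(v)$. Replacing $\tilde x_j$ by $x_j$ outside $D_\Omega$ does not affect the equations at $\Omega$. So Lemma 13 gives $|D_\Omega|\ge|\Omega|$. By Hall's theorem there is an injection
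$$\pi:(D\cup D^+)\setminus\tilde S\to D\qquad\text{with }\pi(v)\in I(v).$$
For $b\in D^+\setminus\tilde S$, follow the sequence $b,\pi(b),\pi^2(b),\dots$. Since $\pi$ is injective and $b$ is not in its image, the sequence has no repetition and ends in $D\cap\tilde S$. Different nodes $b$ give disjoint sequences. Reversed, they are disjoint paths from $\tilde S$ onto $D^+\setminus\tilde S$ that lie in $D$ except for their last nodes.

Take any family of disjoint paths from $\tilde S\cup D\cup D^+$ to $Z$, and shorten each so that it starts at its last node in this set. That node is not in $D$, since a node of $D$ is not a sensor and its successor lies in $D\cup D^+$. So the shortened paths avoid $D$. Extend those that start in $D^+\setminus\tilde S$ backwards by the paths just constructed. This gives equally many disjoint paths from $\tilde S$ to $Z$. Hence $r_Z(\tilde S\cup D\cup D^+)=r_Z(\tilde S)$. $\square$

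## D. Indistinguishable Errors

Let $\mathcal V$ be the space of distributions on $(-\infty,1)$ that vanish on $(-\infty,0)$. For each nonzero polynomial $a$, the operator $a(\partial)$ is a bijection of $\mathcal V$, whose inverse is convolution with the causal fundamental solution. Thus $\mathcal V$ is a vector space over $\mathbb R(s)$, with $s$ acting as $\partial$. For $x(0)=0$, the linear system reads $Mx=w$.

The smooth functions on $[0,1]$ that vanish near $0$ form a subspace. Independence of an error in this subspace means linear independence of its nonzero components over $\mathbb R(s)$. Bump functions with disjoint supports provide independent errors with any prescribed support. All errors in this appendix lie in this subspace, and $A$ is as in Theorem 7.

The following lemma is a version of the cut argument in [4, 5] that preserves independence.

**Lemma 14.** *Let $K$ and $X$ be disjoint, and suppose that every edge leaving $K$ ends in $X$. Let $v\to u$ be an edge with $v\in K$ and $u\in X$. For every independent error with support $X$, there is an independent error with support $X-u+v$ that gives the same trajectory outside $K$.*

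*Proof.* Let $d\in\mathbb R(s)^N$ vanish outside $K$ and equal column $v$ of $M[K,K]^{-1}$ on $K$. The vector $m=Md$ is supported on $X+v$. It has $m_v=1$, and $m_u=-A_{uv}/s+O(s^{-2})$ as $s\to\infty$, so $m_u\ne0$. Put
$$x'=x-d\,m_u^{-1}w_u,\qquad w'=Mx'=w-m\,m_u^{-1}w_u .$$
Then $x'=x$ outside $K$, and $w'_u=0$. The components of $w'$ on $X-u+v$ arise from those of $w$ on $X$ by an invertible linear map over $\mathbb R(s)$. They are therefore independent. $\square$

*Proof of Theorem 7.* *Part 1.* Choose $X$ with $|X|\le k$ and $\sigma_k$ dead ends. Run the strategy on an independent error with support $X$. By Lemma 14, it must measure a node in every dead end that has an edge into $X$. Now run it on the zero error. It must measure a node in each of the other dead ends, because an error inside such a dead end has no effect outside it. One of the two runs uses at least $\sigma_k/2$ placements.

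Next, run the strategy on an independent error with $|S|=k$. Suppose that the set $Z$ of all measured nodes has fewer than $k$ elements. Then $T[Z,i]=\sum_{j\in S-i}c_jT[Z,j]$ for some $i\in S$. The independent error with components $w_j+c_jw_i$ on $S-i$ gives the same data, a contradiction. The worst-case cost is thus at least $\max(k,\sigma_k/2)\ge(k+\sigma_k)/3$.

*Part 2.* Fix independent signals $y_1,\dots,y_k$. Put one error at a leaf of each tree, chosen so that the $j$-th root has trajectory $y_j$. Each error is a nonzero rational multiple of the corresponding $y_j$, so the errors are independent.

Nodes off the path from the leaf to the root have zero trajectory. Along this path, an edge $c\to b$ gives $x_c=A_{bc}^{-1}(s-A_{bb})x_b$. The trajectory of a node on the path is therefore the same for all leaves below it. A measurement reveals only whether the node is on the path.

We now use the standard adversary for tree search, cf. [8]. In each tree it keeps a current node, initially the root, and a list of that node's children. A measurement in the subtree of a listed child is answered by zero, and that child is removed from the list. When only one child remains, it becomes the current node and its children are listed. Any other measurement has the same answer for all leaves still possible. Each measured node removes at most one child, and $(\Delta-1)h$ removals are needed in each tree before its leaf is determined.

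*Part 3.* Let $v$ have at most $k$ out-neighbours. If it has none, an error at $v$ affects no other node. Otherwise apply Lemma 14 with $K=\{v\}$ and $X$ the set of its out-neighbours. In both cases, two admissible errors with different supports give the same trajectory at every node except $v$. $\square$

## E. Arbitrary Linear Models

*Proof of Theorem 8.* Subtract the known error-free trajectory, so that $x=Tw$ in $\mathcal V^N$. Let $Z$ be the current sensor set, initially $Z^{\rm init}$. Sensors are never removed.

Call a $k$-element set $H$ *alive* if $x_Z\in T[Z,H]\,\mathcal V^H$. Give it weight $2^{-\operatorname{rank}T[Z,H]}$ if it is alive, and weight zero otherwise. No weight increases when $Z$ grows. A set $H\supseteq S$ is always alive, so the total weight $W$ satisfies
$$2^{-k}\le W\le\binom Nk .$$
Hence $\ln W$ decreases by at most $\beta=k\ln(2eN/k)$ in total.

An alive set $H$ *predicts* the signal $\mu x_Z$ at node $z$ if $T[z,H]=\mu T[Z,H]$ for some row vector $\mu$. Since $H$ is alive, this signal does not depend on the choice of $\mu$. When $z$ is measured, a set with a wrong prediction ceases to be alive. A set without a prediction gains one in rank, so its weight is at least halved.

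Put $\varepsilon=\Delta^{-1/2}$ and start with $C=\emptyset$. Repeat the first applicable step below.

1. Suppose that at some node $z$ no signal is predicted by sets of total weight at least $(1-\varepsilon)W$. Measure $z$. If the correct signal was predicted by weight $W'$, the new total is at most $W'+(W-W')/2\le(1-\varepsilon/2)W$.
2. Otherwise, choose at each node $z$ a signal $x^*_z$ predicted by weight at least $(1-\varepsilon)W$, and put $w^*=Mx^*$. If $w_v^*\ne0$ for some $v\notin C$, measure all of $I(v)$. If these measurements agree with $x^*$, then $w_v=w^*_v\ne0$, and we add $v$ to $C$. If one of them disagrees, the total weight falls to at most $\varepsilon W$.
3. If $w^*$ vanishes outside $C$, stop.

Step 1 occurs at most $2\beta\sqrt\Delta$ times. Step 2 enlarges $C\subseteq S$ at most $k$ times, and finds a disagreement at most $2\beta/\ln\Delta$ times. Since $\sqrt\Delta\le\Delta/\ln\Delta$, the number of placements is at most
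$$2\beta\sqrt\Delta+(\Delta+1)\Big(k+\frac{2\beta}{\ln\Delta}\Big)\le(\Delta+1)\Big(k+\frac{4\beta}{\ln\Delta}\Big),$$
which is the stated bound.

At a measured node, every alive set predicts the measured signal. So $x^*_Z=x_Z$ when the strategy stops. For $v\in C$ we have $I(v)\subseteq Z$, and hence $w^*_v=w_v$. Therefore $w^*=w_C$, and $T(w-w_C)=x-x^*$ vanishes on $Z\supseteq Z^{\rm init}$. $\square$
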